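# Distributed Outlier Hypothesis Testing for Continuous Sequences: Exact Sequential Exponents and a Kernel Criterion for Two-Phase Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier hypothesis testing asks which of $M$ i.i.d. sequences, if any, come from an unknown anomalous density rather than an unknown nominal one. We study the problem when each sequence is held by a separate sensor, which shares randomness with a fusion center and exchanges at most $nR$ nats with it. Error probabilities are taken in the worst case over all pairs of densities at least $\lambda$ apart in a given integral probability metric. For each pair, the expected stopping time must be asymptotically at most $n$. Suppose that the metric can be estimated uniformly from samples and admits arbitrarily many $\lambda$-separated densities. For every $R>0$ and all but countably many $\lambda$, we determine the exact region of misclassification, false reject and false alarm exponents of sequential tests. It is the centralized region with the false reject exponent capped at $R$. Two-phase tests, which choose between two fixed sample sizes, attain the same region if the maximum mean discrepancy of some bounded kernel on blocks of samples detects the separation with a uniform gap. If there is no such kernel, no test with finitely many bits and a uniformly bounded expected stopping time beats guessing. For a metric defined by a countable class of sets, the kernel exists if and only if the class has finite Littlestone dimension modulo null sets. In particular, for the Kolmogorov–Smirnov distance and $0<\lambda<1$, fixed-length and two-phase tests fail at every rate, while sequential tests match centralized ones at a finite rate.

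## I. Introduction

In outlier hypothesis testing (OHT), most of $M$ observed sequences are drawn i.i.d. from a nominal distribution. The remaining ones, the outliers, are drawn i.i.d. from an anomalous distribution. Neither distribution is known. A test can err by naming a wrong set of outliers (misclassification), by naming none when some are present (false reject), or by naming some when none is present (false alarm).

For finite alphabets, Li, Nitinawarat and Veeravalli studied fixed-length and sequential tests [2], [3], and optimality results were obtained by Zhou, Wei and Hero [4] and by Diao and Zhou [5]. For continuous sequences, Zou *et al.* [6] introduced tests based on the maximum mean discrepancy (MMD) [7]. Zhu and Zhou [1] designed fixed-length, sequential and two-phase MMD tests, the last following Lalitha and Javidi [8]. Their errors decay exponentially when the MMD between the two distributions exceeds a threshold, and their two-phase test comes close to their sequential test. Tests of lower complexity appear in [9].

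Among the problems left open in [1] are converse results and the extension to distributed detection. The second is natural, since the sequences often come from different sensors. On a finite alphabet it raises no difficulty: each sensor can report its type with $O(\log n)$ bits. For continuous sequences there is no such summary, and any fixed quantizer misses the pairs that differ only inside one cell.

This leads to three questions. Which exponents can be reached at a finite communication rate? Is MMD merely convenient, or is it necessary? Can two phases still replace a sequential test?

### A. Main Contributions

We allow shared randomness and arbitrary interaction with a fusion center, and the number of outliers is unknown. The two densities are separated by $\lambda$ in an integral probability metric. Errors are worst-case over such pairs, and the expected stopping time is constrained for each pair.

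1. **Kernels are necessary and sufficient for fixed-length tests** (Theorem 1). Exponential consistency at a finite rate is possible exactly when some MMD on blocks of samples detects the separation with a uniform gap. It is then possible at every positive rate.

2. **The exact region of sequential tests** (Theorem 2). Suppose that the metric is uniformly estimable and admits arbitrarily many $\lambda$-separated densities, and exclude countably many $\lambda$. A rate constraint $R$ then caps the false reject exponent at $R$ and has no other effect. No kernel is needed.

3. **Two-phase tests attain everything or nothing** (Theorem 3). Under the same assumptions, they attain the whole sequential region if a kernel as in item 1 exists, and no positive exponents otherwise.

4. **A combinatorial criterion** (Theorem 4). For metrics defined by a countable class of sets, such a kernel exists exactly when the Littlestone dimension is finite modulo null sets. There is none for half-lines, half-spaces or balls. For $\lambda<1$ there is also none for the Gaussian MMD maximized over the bandwidth, although one exists for each fixed bandwidth.

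### B. Other Related Works

Distributed detection with known distributions is classical [10], [11]. The closest work with unknown distributions is by Andoni, Malkin and Nosatzki [12]. They found the tradeoff between samples and bits for two-party closeness testing in total variation on a finite alphabet, at constant error. Gopalan *et al.* [13] studied two-party estimation of expectations. Neither work treats error exponents or stopping rules.

Several ingredients come from elsewhere. Li and Wang [14] use a first phase that stops when the data resemble an admissible distribution. Our labels use the randomized rounding of locality-sensitive hashing [15] and of replicable estimation [16]. The passage from protocols to Hilbert space follows the factorization method of Linial and Shraibman [17].

The Littlestone dimension is known to characterize private learning [18], [19] and private synthetic data [20], and privacy is related to replicability [21]. Our impossibility proof, like that of [18], rests on Ramsey's theorem. Our kernel construction combines a stable regularity lemma in the manner of Malliaris and Shelah [22] with the idea of list stability [23]. We prove both directions directly.

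### C. Organization of the Rest of the Paper

Section II formulates the problem. Section III treats the three test designs, and Section IV addresses when a kernel exists. Section V gives examples and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

### Notation

Logarithms are natural and $[a]=\{1,\dots,a\}$. The sample space $\mathcal X$ is Euclidean, and null sets refer to Lebesgue measure. The set of probability densities on $\mathcal X$ is $\mathcal P$, and we identify a density with its law. We write $Pf=\int f\,dP$, $P^m$ for the $m$-fold product, and $\hat P$ for an empirical distribution. For tuples, $D(\mathbf Q\|\mathbf P)=\sum_iD(Q_i\|P_i)$. All maps are assumed measurable.

### A. Hypotheses

Let $\mathcal F$ be a countable class of functions $\mathcal X\to[-1,1]$, and put
$$d(P,Q):=\sup_{f\in\mathcal F}|Pf-Qf|.$$
Countability loses nothing. Any class has a countable subclass that is dense in it in $L^1$ of a Gaussian measure, and this subclass gives the same distance on $\mathcal P$.

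Fix $M\ge3$, $1\le T<M/2$, and $\lambda>0$ such that some two densities are at distance at least $\lambda$. Sequence $i$ is i.i.d. with density $P_i$, and the sequences are independent. The hypotheses on $\mathbf P=(P_1,\dots,P_M)$ are:

- $\mathrm H_{\mathrm r}$: all $P_i$ equal some $P_{\mathrm N}$.
- $\mathrm H_{\mathcal B}$, for $\mathcal B\subset[M]$ with $1\le|\mathcal B|\le T$: $P_i=P_{\mathrm A}$ on $\mathcal B$ and $P_i=P_{\mathrm N}$ elsewhere, where $d(P_{\mathrm N},P_{\mathrm A})\ge\lambda$.

Let $\Theta_h(\lambda)$ be the set of tuples that satisfy hypothesis $h$, and let $\Theta$ be the union of these sets. The following assumptions are used only where stated.

**(A1)** With independent uniform signs $\sigma_t$ and i.i.d. $Y_t\sim P$,
$$r_n:=\sup_{P\in\mathcal P}\mathsf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\sigma_tf(Y_t)\Big|\to0 .$$

**(A2)** For every $N$ there are $N$ densities with pairwise distances at least $\lambda$.

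Assumption (A1) is the usual condition for $d$ to be uniformly estimable. Assumption (A2) says that no finite list describes all densities at resolution $\lambda$.

### B. Distributed Tests

Sensor $i$ sees only sequence $i$, and the fusion center sees no data. All parties share a uniform variable $\omega\in[0,1]$ that is independent of the data.

The conversation between the center and sensor $i$ runs from the root to a leaf of a finite protocol tree, which may depend on $\omega$.

- At a node owned by the sensor, the sensor reads further samples according to a stopping rule. It then chooses an edge as a function of $\omega$ and its samples.
- At a node owned by the center, the center chooses an edge as a function of $\omega$ and all edges chosen so far on all links. The same information determines which link advances next.

When all conversations have ended, the center decides. The test has *size* $\Lambda$ if every tree has at most $\Lambda$ leaves. Its stopping time $\tau$ is the largest number of samples read by a sensor. We write $\beta$, $\zeta$ and $\mathrm P_{\mathrm{FA}}$ for the suprema over $\Theta$ of the probabilities of misclassification, false reject and false alarm.

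A sequence of tests indexed by $n$ has *rate* $R$ if its size is at most $e^{nR}$ for all large $n$ and
$$\limsup_{n\to\infty}\mathsf E_{\mathbf P}[\tau]/n\le1\quad\text{for each }\mathbf P\in\Theta. \tag{1}$$
It is *fixed-length* if $\tau=n$. It is *two-phase* if $\tau\in\{n,Kn\}$ for an integer $K$ that does not depend on $n$. In general it is called *sequential*.

A triple of positive numbers is *achievable* if its entries are at most the lower limits of $-\frac1n\log\beta$, $-\frac1n\log\zeta$ and $-\frac1n\log\mathrm P_{\mathrm{FA}}$, respectively. The closures of the sets of triples achievable at rate $R$ by the three designs are
$$\mathcal R_{\rm fl}(R)\subseteq\mathcal R_{\rm tp}(R)\subseteq\mathcal R_{\rm seq}(R).$$

### C. MMD Metric on Blocks

A *block kernel of order $m$* is a function $k(x^m,y^m)=\langle\varphi(x^m),\varphi(y^m)\rangle$, where $\varphi$ maps $\mathcal X^m$ into the unit ball of a separable Hilbert space. Put
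$$\mu_P:=\int\varphi\,dP^m,\qquad \mathrm{MMD}_k(P,Q):=\|\mu_P-\mu_Q\|.$$
The MMD of [1], [6], [7] has order one.

We call $(d,\lambda)$ **kernel separable** if there are a block kernel $k$ and a constant $c>0$ such that
$$d(P,Q)\ge\lambda\ \Longrightarrow\ \mathrm{MMD}_k(P,Q)\ge c\qquad(P,Q\in\mathcal P). \tag{2}$$

## III. Results for General Distances

### A. Fixed-length Test

#### 1) Test Design and Asymptotic Intuition

A *$p$-label* is a rule by which a sensor computes an integer from $\omega$ and its own samples, with the following property. If two sensors have densities $P$ and $Q$, then their labels

- differ with probability at most $p$ when $P=Q$;
- agree with probability at most $p$ when $d(P,Q)\ge\lambda$.

Suppose that (2) holds, and put $\ell=\lceil32/(p^4c^2)\rceil$ and $w=pc/4$. A sensor averages $\varphi$ over $\ell$ disjoint blocks to obtain a vector $v$, and computes
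$$\big\lfloor (G(v)+\xi)/w\big\rfloor. \tag{3}$$
Here $G(v)=\sum_j\gamma_j\langle v,e_j\rangle$ for an orthonormal basis $(e_j)$. The independent standard Gaussians $\gamma_j$ and the uniform offset $\xi\in[0,w]$ are generated from $\omega$. The width $w$ lies between the noise level of $v$ and the gap $c$, which makes (3) a $p$-label.

The *label test* has parameters $N$, $L\ge2$ and $\theta\in(0,1/2]$. Each sensor computes $N$ labels, each from fresh samples and fresh shared randomness. It passes the $s$th label through the $s$th of $N$ independent, shared, uniformly random functions $\mathbb Z\to[L]$, and sends the results.

The center joins two sensors if their messages differ in at most $\theta N$ positions. If the resulting graph consists of two disjoint cliques, and the smaller one $\mathcal B$ has at most $T$ vertices, it declares $\mathrm H_{\mathcal B}$. Otherwise it declares $\mathrm H_{\mathrm r}$.

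#### 2) Theoretical Results and Discussions

Let $E_{\rm fl}(R)$ be the supremum of $e$ such that fixed-length tests of rate $R$ achieve $(e,e,e)$.

**Theorem 1.**

1. *Suppose that (2) holds with a kernel of order $m$. Then $E_{\rm fl}(R)\ge c_0\min\{R,c^2/m\}$ for all $R>0$, where $c_0>0$ is an absolute constant. If (A2) also holds, then*
$$\lim_{R\downarrow0}E_{\rm fl}(R)/R=1 .$$

2. *Suppose that $(d,\lambda)$ is not kernel separable. Take any test of finite size with $\sup_{\mathbf P\in\Theta}\mathsf E_{\mathbf P}[\tau]<\infty$, and any $\varepsilon>0$. Then there is a pair with $d(P_{\mathrm N},P_{\mathrm A})\ge\lambda$ for which the laws of the decision under any two hypotheses are within $\varepsilon$ in total variation. In particular, $\zeta+\mathrm P_{\mathrm{FA}}\ge1$.*

The proof is in Appendix A. The theorem shows that MMD is forced by the problem. If an interactive test with bounded resources has any advantage over guessing, then a one-message MMD test is exponentially consistent at every positive rate. Part 2 concerns any two hypotheses, so the obstacle is not the unknown number of outliers. Under (A2), shared randomness is also indispensable; see the end of Appendix A.

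### B. Sequential Test

#### 1) Test Design and Asymptotic Intuition

The test has two stages. The first checks the data against a growing list of templates and uses a negligible rate. The second is rarely needed and uses the rest of the rate.

*First stage.* Fix $\eta\in(0,\lambda/5)$ with $1/\eta$ an integer. Put
$$Z=(2/\eta+1)^2,\qquad \delta=\frac{\eta}{MZ\log(Z/\eta)} .$$
For $a\in\eta\mathbb Z\cap[-1,1]$ let $w_a(t)=(1-|t-a|/\eta)_+$.

Call $f\in\mathcal F$ a *witness* for a non-null tuple if $|P_{\mathrm A}f-P_{\mathrm N}f|\ge\lambda-\eta$. For a null tuple, every $f$ is a witness. Choose templates $\mathbf Q^{(1)},\mathbf Q^{(2)},\dots\in\Theta$ that include an $L^1$-dense subset of each $\Theta_h(\lambda)$, and a witness $f_j$ for each template. Let
$$\mathcal G_j=\{w_a(f)\,w_b(f_j):\ f\in\mathcal F,\ a,b\in\eta\mathbb Z\cap[-1,1]\}.$$

Sensor $i$ reads $n$ samples. For each $j\le\sqrt n$ it sends one bit, which indicates whether
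$$\sup_{g\in\mathcal G_j}\big|\hat P_ig-Q^{(j)}_ig\big|\le\delta. \tag{4}$$
If some $j$ passes at all sensors, the center stops and declares the hypothesis of the first such template. Otherwise it asks for the second stage.

*Second stage.* The label test is run on fresh samples, with the following label in place of (3). Let $U_1,U_2,\dots$ be $L^1$-dense in $\mathcal P$. Let $\xi_1,\xi_2,\dots$ be shared, independent and uniform on $[\lambda/4,\lambda/2)$. Let $n_1<n_2<\cdots$ increase rapidly.

The sensor stops at the first time $t$ at which the empirical distribution $\hat P_t$ of its $t$ fresh samples satisfies
$$d(\hat P_t,U_j)\le\xi_j\quad\text{for some }j\text{ with }n_j\le t. \tag{5}$$
Its label is the least such $j$. A density that appears late in the list thus costs more samples, but no more bits.

#### 2) Theoretical Results and Discussions

For distinct hypotheses $h,h'$ define
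$$E_{h\to h'}(\lambda):=\inf\{D(\mathbf Q\|\mathbf P):\ \mathbf P\in\Theta_h(\lambda),\ \mathbf Q\in\Theta_{h'}(\lambda)\}.$$
Let $E_{\rm mc}$ be its minimum over non-null $h$ and $h'$. Let $E_{\rm fr}$ be its minimum with $h'=\mathrm H_{\mathrm r}$, and $E_{\rm fa}$ its minimum with $h=\mathrm H_{\mathrm r}$.

Given tuples from different hypotheses, some two sensors agree in one tuple and are $\lambda$-separated in the other. Pinsker's inequality therefore shows that all three quantities are at least $\lambda^2/4$.

Call $\lambda$ *regular* if $E_{\rm mc},E_{\rm fr},E_{\rm fa}$ are left-continuous at $\lambda$. They are nondecreasing, so all but countably many $\lambda$ are regular. Define
$$\mathcal R^*(R):=[0,E_{\rm mc}]\times\big[0,\min\{R,E_{\rm fr}\}\big]\times[0,E_{\rm fa}].$$

**Theorem 2.** *Assume (A1) and (A2), and let $\lambda$ be regular. Then $\mathcal R_{\rm seq}(R)=\mathcal R^*(R)$ for every $R>0$.*

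The proof is in Appendix B. The bounds $E_{\rm mc},E_{\rm fr},E_{\rm fa}$ hold even for a test that sees all the data. Hence the misclassification and false alarm exponents keep their centralized values at every positive rate, and nothing is lost once $R\ge E_{\rm fr}$. A single bit of feedback to each sensor suffices.

### C. Two-phase Test

#### 1) Test Design and Asymptotic Intuition

The first stage is unchanged, and the second stage uses the label (3). That label reads a fixed number of samples, so the test has only two possible lengths.

#### 2) Theoretical Results and Discussions

**Theorem 3.** *Assume (A1) and (A2), and let $\lambda$ be regular. For every $R>0$,*
$$\mathcal R_{\rm tp}(R)=\begin{cases}\mathcal R^*(R)&\text{if }(d,\lambda)\text{ is kernel separable},\\ \varnothing&\text{otherwise.}\end{cases}$$

The proof is also in Appendix B. The near-equivalence of two-phase and sequential tests found in [1] thus survives a rate constraint exactly in the kernel separable case. In the other case, Theorem 1 shows that every useful test has an expected stopping time that is unbounded over $\Theta$, even though (1) may hold for each tuple.

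## IV. Results on Kernel Separability

Densities $U_1,\dots,U_N$ form a *$\lambda$-ladder* if, for each $j<N$, every mixture of $U_1,\dots,U_j$ is at distance at least $\lambda$ from every mixture of $U_{j+1},\dots,U_N$. This is modeled on James's condition for non-reflexivity [24].

For a countable class $\mathcal A$ of Borel sets, let $d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}|P(A)-Q(A)|$. The *ladder index* of $\mathcal A$ is the supremum of $N$ for which there are $A_1,\dots,A_N\in\mathcal A$ and non-null sets $C_1,\dots,C_N$ with
$$C_i\subseteq A_j\ \ (i\le j),\qquad C_i\cap A_j=\varnothing\ \ (i>j). \tag{6}$$
We say that $\mathcal A$ has *finite Littlestone dimension modulo null sets* if its restriction to the complement of some null set has finite Littlestone dimension. The dimension is recalled in Appendix C.

**Theorem 4.**

1. *For any $\mathcal F$, if there are $\lambda$-ladders of every length, then $(d,\lambda)$ is not kernel separable.*

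2. *Let $\mathcal A$ be a countable class of Borel sets and $0<\lambda\le1$. The following are equivalent:*
   - *(a) $(d_{\mathcal A},\lambda)$ is kernel separable;*
   - *(b) the ladder index of $\mathcal A$ is finite;*
   - *(c) $\mathcal A$ has finite Littlestone dimension modulo null sets.*

**Corollary 1.** *Let $\mathcal A$ be countable, have finite VC dimension, and contain infinitely many sets that are distinct modulo null sets. Let $d=d_{\mathcal A}$, $0<\lambda<1$ and $R>0$. Then $\mathcal R_{\rm seq}(R)=\mathcal R^*(R)$. If the ladder index is finite, then $\mathcal R_{\rm tp}(R)=\mathcal R^*(R)$. If it is infinite, then $\mathcal R_{\rm tp}(R)=\mathcal R_{\rm fl}(R)=\varnothing$.*

The proofs are in Appendices C and D. The hard pairs in Theorem 4 come from ladders of tower-type length. The result is therefore about distribution-free guarantees, and does not say that any particular well-behaved pair is hard.

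## V. Examples

**Gaussian MMD with fixed bandwidth.** Here (2) holds with $m=1$ and $c=\lambda$, and $r_n\le n^{-1/2}$. Distant translates of a narrow density give (A2) for $\lambda<\sqrt2$. For regular $\lambda$ in this range, which is the setting of [1], both the two-phase and the sequential regions equal $\mathcal R^*(R)$.

**Kolmogorov–Smirnov distance.** The sets $A_j=(-\infty,j]$ and $C_i=(i-1,i]$ satisfy (6). The same construction works for half-spaces and for balls. By Corollary 1, for $0<\lambda<1$ sequential tests attain $\mathcal R^*(R)$, while two-phase tests fail at every rate. Moreover $E_{\rm fr}<\infty$, since two mixtures of the uniform densities on $C_1$ and $C_2$, with positive weights, can be $\lambda$ apart. A finite rate therefore gives the centralized region.

**Gaussian MMD maximized over the bandwidth.** On the real line let $U_i=\mathcal N(0,s^{2i})$ and $f_j(x)=\exp\{-x^2/(2s^{2j+1})\}$. Each $f_j$ has unit norm in a Gaussian reproducing kernel Hilbert space, and
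$$U_if_j=\big(1+s^{2(i-j)-1}\big)^{-1/2}.$$
For any $\lambda<1$ and large $s$, these densities form $\lambda$-ladders of every length. So fixed-length and two-phase tests cannot adapt to all bandwidths at any finite rate.

**Blocks are needed.** Index disjoint unit intervals by pairs $(q,x)$, with $q$ prime and $x\in\mathbb F_q^2$. Let $\mathcal A$ consist of the unions of intervals along a line of one of these planes. Two members share at most one interval, so the ladder index is at most two and a block kernel exists.

No kernel of order one works for $\lambda<1$. Let $P$ be uniform on the plane of order $q$, and let $P_l$ be uniform on a random line $l$. Then $d_{\mathcal A}(P_l,P)\ge1-1/q$. Two distinct random points of $l$ form a uniform pair of distinct points of the plane. Expanding the square therefore gives $\mathsf E\,\mathrm{MMD}_k^2(P_l,P)\le1/q$. Feldman and Ghazi [25] use similar geometry to separate statistical queries of different arities.

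## VI. Conclusion

Under (A1), (A2) and regularity of $\lambda$, we found the exact exponent regions of sequential and two-phase distributed OHT with shared randomness. Whether two phases suffice depends only on kernel separability, which for classes of sets means finite Littlestone dimension modulo null sets.

Three questions remain open. For fixed-length tests, we determined when the exponent is positive and its slope at rate zero, but not the region at each rate. For real-valued classes we have the criterion (2) and the ladder obstruction, but no combinatorial characterization. Finally, we have made no attempt to compute the first stage or the general labels efficiently.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *With $p$-labels and $p\le1/L$, the label test satisfies*
$$\beta,\ \mathrm P_{\mathrm{FA}}\le M^2(2p^\theta)^N,\qquad \zeta\le M^2(2p^\theta)^N+M^2(4L^{\theta-1})^N .$$

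*Proof.* For a fixed pair of sensors, the $N$ positions are independent. If their densities are equal, each position disagrees with probability at most $p$. The pair is then left unjoined with probability at most $2^Np^{\theta N}$.

If their densities are $\lambda$-separated, each position agrees with probability at most $p+1/L\le2/L$. The pair is then joined with probability at most $2^N(2/L)^{(1-\theta)N}\le(4L^{\theta-1})^N$.

Suppose that all pairs with equal densities are joined. Then the graph can split into two cliques only along the true partition, so neither a false alarm nor a misclassification occurs. If also no separated pair is joined, the decision is correct. A union bound finishes the proof. ∎

**Lemma 2.** *Under (2), for $0<p<1$, the rule (3) is a $p$-label that reads $m\ell$ samples.*

*Proof.* Let $v,v'$ be the averages at sensors with densities $P,Q$. Then $\mathsf E\|v-v'-(\mu_P-\mu_Q)\|^2\le2/\ell$. Given $v$ and $v'$, the difference $G(v)-G(v')$ is centered Gaussian with variance $\|v-v'\|^2$.

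If $P=Q$, averaging over $\xi$ shows that the labels differ with probability at most
$$\mathsf E|G(v)-G(v')|/w\le\sqrt{2/\ell}\,/w\le p .$$

If $d(P,Q)\ge\lambda$, then $\|v-v'\|\ge c/2$ except with probability $8/(\ell c^2)\le p/2$. On that event, agreement requires $|G(v)-G(v')|<w$, which has probability at most $2w/c=p/2$. ∎

For the converses, consider any test of size $\Lambda$, and index the leaves of each tree by $[\Lambda]$. Let $a_{i,t}(\omega,P)$ be the probability that sensor $i$, with samples from $P$, chooses the edges toward leaf $t$ at all its nodes on the path to $t$. For unused indices put $a_{i,t}=0$. For each $i$ and each set $\mathcal D$ of decisions, independence of the sequences gives
$$\Pr\nolimits_{\mathbf P}\{\text{decision}\in\mathcal D\}=\mathsf E_\omega\sum_{t}a_{i,t}(\omega,P_i)\,b_{i,t}\big(\omega,(P_j)_{j\ne i}\big),\qquad 0\le b_{i,t}\le1. \tag{7}$$
Here $b_{i,t}$ is computed with sensor $i$ replaced by a dummy that follows the path to $t$. It is the probability that link $i$ then ends at $t$ and the decision lies in $\mathcal D$.

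**Lemma 3.** *Under (A2), every test of size $\Lambda$ satisfies $\zeta\ge(1-\mathrm P_{\mathrm{FA}})^2/\Lambda$.*

*Proof.* Let $U_1,\dots,U_N$ be pairwise $\lambda$-separated. Use (7) with $i=1$ and $\mathcal D=\{\mathrm H_{\mathrm r}\}$. Abbreviate $a_t(j)=a_{1,t}(\omega,U_j)$ and $b_t(j)=b_{1,t}(\omega,U_j,\dots,U_j)$, and put $s_t=\frac1N\sum_ja_t(j)b_t(j)$. Averaging over the $N$ null tuples gives $\mathsf E_\omega\sum_ts_t\ge1-\mathrm P_{\mathrm{FA}}$.

Now average the probability of deciding $\mathrm H_{\mathrm r}$ over the $N^2$ tuples $(U_{j'},U_j,\dots,U_j)$. Those with $j'\ne j$ satisfy $\mathrm H_{\{1\}}$. Hence
$$\zeta+\frac1N\ge\mathsf E_\omega\sum_t\Big(\frac1N\sum_{j'}a_t(j')\Big)\Big(\frac1N\sum_jb_t(j)\Big)\ge\mathsf E_\omega\sum_ts_t^2\ge\frac{(1-\mathrm P_{\mathrm{FA}})^2}{\Lambda},$$
where the last step is the Cauchy–Schwarz inequality. Let $N\to\infty$. ∎

*Proof of part 1.* Take $p=L^{-1/\theta}$ and $N=\lfloor\min\{nR/\log L,\ n/(m\ell)\}\rfloor$. By Lemmas 1 and 2, all three errors are at most $2M^2(4L^{\theta-1})^N$. So, whenever the first factor below is positive,
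$$E_{\rm fl}(R)\ge\big((1-\theta)\log L-\log4\big)\min\Big\{\frac R{\log L},\frac1{m\ell}\Big\}.$$
The choice $\theta=1/2$, $L=64$ gives the first claim, because $c\le2$ makes $\ell$ at most an absolute constant times $c^{-2}$.

Letting $R\downarrow0$ with $\theta$ and $L$ fixed gives $\liminf E_{\rm fl}(R)/R\ge1-\theta-\log4/\log L$. This can be made arbitrarily close to one. Under (A2), Lemma 3 gives $E_{\rm fl}(R)\le R$.

*Proof of part 2.* By Markov's inequality, choose $m$ with $\Pr_{\mathbf P}\{\tau>m\}\le\varepsilon/4$ for all $\mathbf P\in\Theta$. Truncate the test: a sensor that would need more than $m$ samples takes its first available edge from then on. On $\Theta$, this changes the decision with probability at most $\varepsilon/4$.

For the truncated test, let $\chi_{i,t}(\omega,y^m)\in\{0,1\}$ indicate that sensor $i$ with samples $y^m$ follows the path to $t$. Let $\varphi(y^m)$ be the function $(\omega,i,t)\mapsto\chi_{i,t}(\omega,y^m)$. It lies in the unit ball of $L^2$ of the uniform distribution on $[0,1]\times[M]\times[\Lambda]$, and so defines a block kernel $k$. Its mean $\mu_P$ is the function $a_{i,t}(\omega,P)$. By the Cauchy–Schwarz inequality,
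$$\mathsf E_\omega\sum_{i,t}|a_{i,t}(\omega,P)-a_{i,t}(\omega,Q)|\le M\Lambda\,\mathrm{MMD}_k(P,Q).$$

Since (2) fails, there are $P,Q$ with $d(P,Q)\ge\lambda$ for which the right side is at most $\varepsilon/2$. Switch the sensors between $P$ and $Q$ one at a time and apply (7). Under any two tuples with entries in $\{P,Q\}$, the decision laws of the truncated test are then within $\varepsilon/2$. Undoing the truncation under two hypotheses adds at most $\varepsilon/2$. ∎

*Remark.* Suppose that the parties have only private randomness. Then (7) holds without $\omega$, and the vectors $(a_{i,t}(P))_{i,t}$ lie in the compact set $[0,1]^{M\Lambda}$. Under (A2), some $\lambda$-separated pairs have arbitrarily close vectors. So $\zeta+\mathrm P_{\mathrm{FA}}\ge1$ for every test of finite size.

### B. Proof of Theorems 2 and 3

We use a standard fact [26]. Let $\mathcal G$ be a countable class of $[-1,1]$-valued functions, and let $\Delta_n=\sup_{g\in\mathcal G}|\hat Pg-Pg|$ for $n$ samples from $P$. Then $\mathsf E\Delta_n$ is at most twice the Rademacher average of $\mathcal G$, and $\Pr\{\Delta_n>\mathsf E\Delta_n+s\}\le e^{-ns^2/2}$. If the Rademacher averages tend to zero uniformly in $P$, it follows that for each $s>0$,
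$$\Pr\{\Delta_n>s\}\le e^{-ns^2/8}\quad\text{for all }P\text{ and all }n\ge n_0(s). \tag{8}$$

**Lemma 4.** *Under (A1), the first stage has the following properties.*

*(a) For all $h\ne h'$ and all $\mathbf P\in\Theta_h(\lambda)$, it stops with decision $h'$ with probability at most*
$$\sqrt n\,\exp\big\{-n\big(E_{h\to h'}(\lambda-5\eta)-\eta\big)\big\}.$$

*(b) For each $\mathbf P\in\Theta$ and all sufficiently large $n$, it fails to stop with probability at most $Me^{-n\delta^2/32}$.*

*Proof.* (a) Fix a witness $f$ for $\mathbf P$ and a template $\mathbf Q=\mathbf Q^{(j)}\in\Theta_{h'}(\lambda)$. For $z=(a,b)$ let $W_z=w_a(f)w_b(f_j)$. Let $\mathcal Z$ be the set of $z$ for which $W_z$ is not almost everywhere zero, so $|\mathcal Z|\le Z$. Almost everywhere,
$$\sum_{z\in\mathcal Z}W_z=1,\qquad\sum_{z\in\mathcal Z}aW_z=f,\qquad\sum_{z\in\mathcal Z}bW_z=f_j .$$
Put $\bar W_z=(1-\eta)W_z+\eta/|\mathcal Z|$. Define distributions on $\mathcal Z$ by $p_i(z)=P_i\bar W_z$ and $q_i(z)=Q_i\bar W_z$.

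We first show that this finite reduction retains enough divergence. Choose a density $u_z$ supported on $\{W_z>0\}$, so that $|u_zf-a|\le\eta$ and $|u_zf_j-b|\le\eta$. Let
$$\tilde P_i=\sum_zp_i(z)u_z,\qquad\tilde Q_i=\sum_zq_i(z)u_z .$$
Equal components of a tuple remain equal. If $h$ is non-null, then, since $\lambda\le2$,
$$|\tilde P_{\mathrm A}f-\tilde P_{\mathrm N}f|\ge(1-\eta)(\lambda-\eta)-2\eta\ge\lambda-5\eta .$$
The same holds for $\tilde{\mathbf Q}$ with $f_j$ if $h'$ is non-null. Thus $\tilde{\mathbf P}\in\Theta_h(\lambda-5\eta)$ and $\tilde{\mathbf Q}\in\Theta_{h'}(\lambda-5\eta)$. By data processing,
$$\sum_iD(q_i\|p_i)\ge D(\tilde{\mathbf Q}\|\tilde{\mathbf P})\ge E_{h\to h'}(\lambda-5\eta). \tag{9}$$

Now let $\psi_i=\sum_z\bar W_z\log\big(q_i(z)/p_i(z)\big)$. Then $Q_i\psi_i=D(q_i\|p_i)$, and Jensen's inequality gives
$$P_ie^{\psi_i}\le\sum_zp_i(z)\frac{q_i(z)}{p_i(z)}=1 .$$
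Each logarithm in $\psi_i$ is at most $\log(Z/\eta)$ in absolute value, and each $W_z$ belongs to $\mathcal G_j$. So (4) implies $\hat P_i\psi_i\ge D(q_i\|p_i)-\eta/M$.

The variable $\exp\{n\sum_i\hat P_i\psi_i\}$ has mean at most one under $\mathbf P$. By Markov's inequality and (9), template $j$ passes at all sensors with probability at most $\exp\{-n(E_{h\to h'}(\lambda-5\eta)-\eta)\}$. Sum over $j\le\sqrt n$.

(b) Choose $j$ with $\|Q^{(j)}_i-P_i\|_1\le\delta/2$ for all $i$. When $n\ge j^2$, failure to stop implies that $\sup_{g\in\mathcal G_j}|\hat P_ig-P_ig|>\delta/2$ for some $i$.

The contraction principle [27, Theorem 4.12] states that applying coordinatewise $C$-Lipschitz maps that vanish at zero multiplies a Rademacher average by at most $2C$. Apply it to the maps $t\mapsto(w_a(t)-w_a(0))\,w_b(f_j(Y_s))$, which are $1/\eta$-Lipschitz. The omitted constant term contributes at most $n^{-1/2}$. So the Rademacher average of $\mathcal G_j$ is at most $Z(2r_n/\eta+n^{-1/2})$, and (8) applies. ∎

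**Lemma 5.** *Under (A1), for each $0<p<1$ the $n_j$ can be chosen so that (5) defines a $p$-label. The number of samples it reads has finite mean under every density.*

*Proof.* Put $\varepsilon_j=p\,2^{-j-1}/(1+8/\lambda)$. By (8) and a union bound over $t$, choose $n_j$ such that, for all $P$,
$$\Pr\Big\{\sup_{t\ge n_j}d(\hat P_t,P)>\varepsilon_j\Big\}\le\varepsilon_j .$$
Let $J(P)$ be the least $j$ with $d(P,U_j)\le\xi_j$. It exists because $(U_j)$ is dense. Outside an event of probability at most $\sum_j(\varepsilon_j+8\varepsilon_j/\lambda)=p/2$, we have
$$d(\hat P_t,P)\le\varepsilon_j<|d(P,U_j)-\xi_j|\quad\text{for all }j\text{ and all }t\ge n_j .$$
Every comparison in (5) then has the same outcome as it would with $P$ in place of $\hat P_t$, so the label is $J(P)$. If $J(P)=J(Q)$, the triangle inequality gives $d(P,Q)<\lambda$. Both properties of a $p$-label follow.

Finally, fix $j$ with $d(P,U_j)\le\lambda/8$. If the sensor has not stopped by time $t\ge n_j$, then $d(\hat P_t,P)>\lambda/8$. By (8), these probabilities are summable in $t$. ∎

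*Achievability.* Let $(e_1,e_2,e_3)$ lie in the interior of $\mathcal R^*(R)$. By regularity and Lemma 4(a), we can choose $\eta$ so that the three error exponents of the first stage exceed $e_1,e_2,e_3$.

Choose $R'\in(e_2,R)$. Next choose $\theta$ and $L$ with
$$R'\Big(1-\theta-\frac{\log4}{\log L}\Big)>e_2 .$$
Then choose $p\le1/L$ so small that
$$R'\,\frac{\theta\log(1/p)-\log2}{\log L}>\max\{e_1,e_2,e_3\}.$$
With $N=\lfloor nR'/\log L\rfloor$, Lemmas 1 and 5 show that the error exponents of the second stage also exceed $e_1,e_2,e_3$. Each error probability of the test is at most the sum over the two stages.

The size is at most $2^{\sqrt n+1}L^N$, which is at most $e^{nR}$ for large $n$. Let $\nu(P)$ be the mean number of samples per label. The second stage uses fresh samples, so Lemma 4(b) gives
$$\mathsf E_{\mathbf P}[\tau]\le n+Me^{-n\delta^2/32}\,N\sum_i\nu(P_i)=n+o(1).$$
This proves $\mathcal R^*(R)\subseteq\mathcal R_{\rm seq}(R)$.

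If (2) holds, use Lemma 2 in place of Lemma 5. The second stage then reads $Nm\ell\le(K-1)n$ samples for a constant $K$, and we pad the total to $Kn$. The stopping time bound holds as before. Hence $\mathcal R^*(R)\subseteq\mathcal R_{\rm tp}(R)$.

*Converse.* Suppose that a triple of positive exponents is achieved. Take $\mathbf P\in\Theta_h(\lambda)$ and $\mathbf Q\in\Theta_{h'}(\lambda)$ with $h\ne h'$ and $D(\mathbf Q\|\mathbf P)<\infty$.

The variable $\tau$ is a stopping time for the filtration generated by $\omega$ and the first $t$ samples of all sequences, and the decision is determined at time $\tau$. Wald's identity and data processing give
$$\mathsf E_{\mathbf Q}[\tau]\,D(\mathbf Q\|\mathbf P)\ge\Pr\nolimits_{\mathbf Q}\{\text{decide }h'\}\,\log\frac1{\Pr_{\mathbf P}\{\text{decide }h'\}}-\log2 .$$
Now $\Pr_{\mathbf Q}\{\text{decide }h'\}\to1$ and (1) holds. So the exponent of $\Pr_{\mathbf P}\{\text{decide }h'\}$ is at most $D(\mathbf Q\|\mathbf P)$. Taking infima gives the bounds $E_{\rm mc},E_{\rm fr},E_{\rm fa}$. Lemma 3 bounds the false reject exponent by $R$.

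Finally, a two-phase test has $\tau\le Kn$. If $(d,\lambda)$ is not kernel separable, part 2 of Theorem 1 gives $\mathcal R_{\rm tp}(R)=\varnothing$. ∎

### C. Proof of Theorem 4

#### 1) Ladders rule out every kernel

Fix a block kernel of order $m$. Symmetrizing $\varphi$ does not change any $\mu_P$, so assume that $\varphi$ is symmetric. Fix integers $b\ge1$ and $K\ge m$, and take a very long $\lambda$-ladder $U_1,\dots,U_N$. For an $m$-element set $I\subseteq[N]$ put $v_I=\int\varphi\,d\bigotimes_{i\in I}U_i$.

Color each set $S=\{s_1<\dots<s_{m+1}\}$ by the vector
$$\Big(\big\lfloor b\,\langle v_{S\setminus\{s_r\}},\,v_{S\setminus\{s_{r+1}\}}\rangle\big\rfloor\Big)_{r\in[m]} .$$
There are at most $(2b+1)^m$ colors. By Ramsey's theorem, if $N$ is large enough, there is a set of $2Kb$ indices all of whose $(m+1)$-element subsets have one color. Write this color as $(b\gamma_r)_{r\in[m]}$, so that $|\gamma_r|\le1$.

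Split these indices into consecutive groups $H_1<\dots<H_{2K}$ of size $b$. Let $\bar U_a$ be the average of the $U_i$ with $i\in H_a$. For an increasing tuple $\mathbf a=(a_1,\dots,a_m)$ in $[2K]$, put
$$V_{\mathbf a}=\int\varphi\,d(\bar U_{a_1}\otimes\dots\otimes\bar U_{a_m}).$$

*Claim.* If two increasing tuples $\mathbf a,\mathbf a'$ differ only in position $r$, then $\|V_{\mathbf a}-V_{\mathbf a'}\|\le\sqrt{8/b}$.

To see this, fix $i_l\in H_{a_l}$ for each $l\ne r$. For $i\in H_{a_r}\cup H_{a'_r}$ let $x_i=v_{\{i_l:\,l\ne r\}\cup\{i\}}$. Two distinct such indices $i,i'$ occupy positions $r$ and $r+1$ of the set $\{i_l:l\ne r\}\cup\{i,i'\}$. Hence $|\langle x_i,x_{i'}\rangle-\gamma_r|\le1/b$.

Let $\alpha_i=1/b$ on $H_{a_r}$ and $\alpha_i=-1/b$ on $H_{a'_r}$. Since $\sum_i\alpha_i=0$,
$$\Big\|\sum_i\alpha_ix_i\Big\|^2=\sum_{i,i'}\alpha_i\alpha_{i'}\big(\langle x_i,x_{i'}\rangle-\gamma_r\big)\le\frac4b+\frac4b ,$$
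where the two terms bound the diagonal and off-diagonal parts. Averaging over the $i_l$ proves the claim.

Any increasing tuple can be changed into $(1,\dots,m)$ by at most $m$ such moves: replace $a_1$ by $1$, then $a_2$ by $2$, and so on. Thus every $V_{\mathbf a}$ is within $m\sqrt{8/b}$ of $V_{(1,\dots,m)}$.

Let $P$ be the average of $\bar U_1,\dots,\bar U_K$, and let $Q$ be the average of $\bar U_{K+1},\dots,\bar U_{2K}$. The ladder property gives $d(P,Q)\ge\lambda$. Among $m$ independent uniform choices from $K$ groups, a repetition occurs with probability at most $m^2/(2K)$. So each of $\mu_P$ and $\mu_Q$ is within $m\sqrt{8/b}+m^2/K$ of $V_{(1,\dots,m)}$. Therefore
$$\mathrm{MMD}_k(P,Q)\le2m\sqrt{8/b}+2m^2/K .$$
Since $b$ and $K$ are arbitrarily large, (2) fails. This proves part 1.

Densities supported on the sets $C_i$ in (6) form a $1$-ladder for $d_{\mathcal A}$. Hence (a) implies (b) in part 2.

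#### 2) The ladder index and the Littlestone dimension

The *Littlestone dimension* of a class of binary functions is the greatest depth of a complete binary tree, with internal nodes labeled by points of the domain, such that the turns along every root-to-leaf path are the values of some function in the class.

We use the theorem of Shelah and Hodges, as stated in [18, Theorem 3]. It says that this dimension is finite if and only if there is a bound on the length $N$ of patterns of points $x_i$ and functions $f_j$ with $f_j(x_i)=\mathbb 1\{i\le j\}$ for $i,j\in[N]$. By reversing both orders, the latter condition is unchanged when points and functions exchange roles.

The algebra generated by $\mathcal A$ is countable. Let $\mathcal X_0$ be the complement of the union of its null members. Then the complement of $\mathcal X_0$ is null, and every member of the algebra that meets $\mathcal X_0$ is non-null.

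A pattern with points in $\mathcal X_0$ gives (6): take $C_i$ to be the atom containing $x_i$ in the algebra generated by $A_1,\dots,A_N$. Conversely, (6) gives a pattern in the complement of any null set. So (b) and (c) are equivalent.

Assume (b) from now on. The VC dimension of $\mathcal A$ on $\mathcal X_0$ is finite, because a shattered set of size $N$ gives a pattern of length $N$. For nonempty $S\subseteq\mathcal X_0$, let $\rho(S)$ be the Littlestone dimension of the class $\{A\mapsto\mathbb 1_A(x):x\in S\}$, whose domain is $\mathcal A$. Then $\rho$ is monotone and $\rho_0:=\rho(\mathcal X_0)<\infty$. If $A\in\mathcal A$ splits $S$ into two nonempty parts, then
$$\min\{\rho(S\cap A),\rho(S\setminus A)\}\le\rho(S)-1. \tag{10}$$
Otherwise two trees of depth $\rho(S)$ could be joined under a root labeled $A$.

#### 3) A finite ladder index gives a kernel

**Lemma 6.** *Let $0<\eta<1$ and $K_0=\lceil(1+4/\eta)^{\rho_0/\eta}\rceil$. For each $P\in\mathcal P$ there are $K\le K_0$ and disjoint measurable sets $S_1,\dots,S_K\subseteq\mathcal X_0$, of total mass at least $1-\eta$, such that*
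$$\min\{P(S_k\cap A),\,P(S_k\setminus A)\}<\frac{\eta}{4K}\qquad(k\in[K],\ A\in\mathcal A). \tag{11}$$

*Proof.* We refine a partition of $\mathcal X_0$ in rounds, starting from the trivial partition. Suppose that it has $K$ cells.

In each cell, as long as some $A$ splits what remains into two parts of mass at least $\eta/(4K)$, detach a part on which $\rho$ drops. Such a part exists by (10). At most $4K/\eta$ parts are detached in total, and the $K$ remainders satisfy (11).

If the detached mass is at most $\eta$, we are done. Otherwise, make each detached part a new cell and start another round. The number of cells grows by a factor of at most $1+4/\eta$. The quantity $\sum_SP(S)\rho(S)$, summed over the cells, falls by more than $\eta$. It starts at $\rho_0$ and is nonnegative, so there are at most $\rho_0/\eta$ unsuccessful rounds. ∎

Take $\eta=\lambda/10$ and $J=\lceil K_0/\eta\rceil$. We associate with $P$ a function $g_P$ on $\mathcal A$ that a finite sample can reproduce *exactly*.

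Call $S_k$ *heavy* if $P(S_k)\ge\eta/K$. For heavy $S_k$, put
$$t_k(A)=\mathbb 1\{P(S_k\cap A)>P(S_k\setminus A)\}.$$
By (11), the two masses being compared differ by more than $\eta/(2K_0)$. Define
$$g_P:=\sum_{k\text{ heavy}}\frac{\lfloor JP(S_k)\rfloor}{J}\,t_k .$$
The mass outside the heavy sets is at most $2\eta$. The minority masses in (11) total less than $\eta/4$, and rounding costs at most $K/J\le\eta$. Hence
$$\sup_{A\in\mathcal A}|g_P(A)-P(A)|<4\eta. \tag{12}$$

For a sample $x^m$ and $I\subseteq[m]$, let $\mathrm{Maj}_I(A)$ indicate that more than half of the points $x_t$ with $t\in I$ lie in $A$. Let $\mathcal L(x^m)$ be the set of functions
$$g=\sum_{k=1}^{K_0}\alpha_k\,\mathrm{Maj}_{I_k},\qquad \alpha_k\in\{0,1/J,\dots,1\},\quad I_k\subseteq[m],$$
that satisfy $\sup_A|g(A)-\hat P(A)|\le5\eta$. This list is defined without reference to $P$. It has at most $B:=((J+1)2^m)^{K_0}$ members.

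For fixed $S\subseteq\mathcal X_0$, the classes $\{S\cap A:A\in\mathcal A\}$ and $\{S\setminus A:A\in\mathcal A\}$ have VC dimension at most that of $\mathcal A$ on $\mathcal X_0$. The Vapnik–Chervonenkis theorem [26] gives uniform convergence of empirical masses at a rate that depends only on this dimension. So there is an $m$, independent of $P$, for which the following hold together with probability at least $3/4$ under $P^m$:

- $d_{\mathcal A}(\hat P,P)\le\eta$;
- the empirical mass of every $S_k\cap A$ and every $S_k\setminus A$ is within $\eta/(4K_0)$ of its true mass.

On this event, the choice $I_k=\{t:x_t\in S_k\}$ gives $\mathrm{Maj}_{I_k}=t_k$ on all of $\mathcal A$, for every heavy $S_k$. Together with (12), this yields
$$P^m\{g_P\in\mathcal L\}\ge3/4. \tag{13}$$

Now suppose that $d_{\mathcal A}(P,Q)\ge\lambda$. If a sample from $Q$ has $d_{\mathcal A}(\hat Q,Q)\le\eta$ and its list contains $g_P$, then $d_{\mathcal A}(P,Q)<4\eta+5\eta+\eta=\lambda$, a contradiction. So
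$$Q^m\{g_P\in\mathcal L\}\le1/4. \tag{14}$$

For each fixed $g$, the set $\{x^m:g\in\mathcal L(x^m)\}$ is measurable, since $\mathcal A$ is countable. Let $\Gamma$ consist of the $g$ for which this set is non-null. Under a Gaussian measure on $\mathcal X^m$, the probabilities of any finite family of these sets sum to at most $B$. Hence $\Gamma$ is countable, and by (13) it contains every $g_P$. Define
$$\varphi(x^m)=B^{-1/2}\big(\mathbb 1\{g\in\mathcal L(x^m)\}\big)_{g\in\Gamma}\in\ell^2(\Gamma).$$
This vector has norm at most one. By (13) and (14), the coordinate $g_P$ alone gives $\mathrm{MMD}_k(P,Q)\ge1/(2\sqrt B)$. Thus (b) implies (a). ∎

### D. Proof of Corollary 1

Finite VC dimension gives (A1). Finite subfamilies of $\mathcal A$ generate arbitrarily many non-null atoms. Densities supported on distinct atoms are at distance one, which gives (A2). By Theorems 2–4, it remains to show that every $\lambda\in(0,1)$ is regular.

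Let $\kappa=(1-\lambda)/2$ and let $\eta>0$ be small. Take $\mathbf P\in\Theta_h(\lambda-\eta)$ and $\mathbf Q\in\Theta_{h'}(\lambda-\eta)$. If $h$ is non-null, choose $A$, a member of $\mathcal A$ or the complement of one, with $P_{\mathrm A}(A)-P_{\mathrm N}(A)\ge\lambda-2\eta$. Choose densities $U_1$ supported on $A$ and $U_2$ supported on its complement. If $h$ is null, choose $U_1$ and $U_2$ arbitrarily. Define $U_3,U_4$ from $\mathbf Q$ in the same way, and let $U$ be the average of all four.

Let $\mathbf P^0$ follow the pattern $h$, with anomalous density $(1-\kappa)U_1+\kappa U$ and nominal density $(1-\kappa)U_2+\kappa U$. Define $\mathbf Q^0$ likewise from $h'$, $U_3$ and $U_4$. All components of both tuples lie between $\kappa U$ and $4U$, so $D(\mathbf Q^0\|\mathbf P^0)\le M\log(4/\kappa)$. In the non-null case, the separation on the chosen set is $1-\kappa=\lambda+\kappa$.

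Mix $\mathbf P^0$ into $\mathbf P$ and $\mathbf Q^0$ into $\mathbf Q$, componentwise and with weight $2\eta/\kappa$. This restores separation $\lambda$. Convexity of divergence gives
$$E_{h\to h'}(\lambda)\le E_{h\to h'}(\lambda-\eta)+\frac{2\eta}{\kappa}M\log\frac4\kappa .$$
Letting $\eta\downarrow0$ proves left-continuity. ∎
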